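# Ties and smoothed complexity in continuous-action minimax planning

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study discounted zero-sum games in which two agents take turns choosing actions in $[0,1]^m$, and the value is Lipschitz in the action sequence. In the worst case, certifying the minimax value to accuracy $\varepsilon$ takes $e^{\Theta(H^2)}$ simulator calls, where $H=\log(1/\varepsilon)/\log(1/\gamma)$ and $\gamma$ is the discount factor. We analyze almost every game, meaning an arbitrary game plus an arbitrarily small random Lipschitz price on the action of each step. Almost surely, each action coordinate creates at most one tie, so there are at most $(m+1)^h$ optimal plays up to step $h$. A new planner then certifies the value with at most $H^{20mH}$ calls for all small $\varepsilon$, in any state dimension. A variant that needs no Lipschitz constant converges at the same rate. The order $H\log H$ of the exponent is optimal for planners that rely only on Lipschitz values: for every distribution of prices of norm at most one, some perturbed game requires $H^{H/200}$ calls. Finally, the bound on ties is attained on an open set of games, where certification takes a power of $1/\varepsilon$ calls even if the dynamics are known.**

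***Index Terms*— Optimal control, game theory, optimistic planning, smoothed analysis**

## I. Introduction

Consider a controller and an adversary who act in turn on a nonlinear system with continuous inputs, and who have opposite interests in a discounted sum of rewards. A planner with a simulator must approximate the minimax value at the current state. Accuracy $\varepsilon$ requires looking ahead about

$$H=\frac{\log(1/\varepsilon)}{\log(1/\gamma)}$$

steps. We ask how the number $n$ of simulator calls grows with $H$.

State-space grids [8] have a cost exponential in the state dimension. Optimistic planning [16] avoids this by searching over action sequences. It was developed for discrete-action games in [6] and for a single agent with continuous actions in [7]. Bogdan, Herzal, Varma and Buşoniu [5] combine the two settings in the algorithm MOPC. Their stated rates depend on a branching factor $\kappa$, and amount to $n=O(H^4)$ when $\kappa=1$ and $n=e^{O(H^2)}$ when $\kappa>1$. They illustrate both regimes with constructed examples, and ask for a planner that needs no Lipschitz constant. It has remained open what to expect from a game that was not built to be easy or hard.

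We answer this question through smoothed analysis [18]. Take any game with Lipschitz values and actions in $[0,1]^m$, and add a small random Lipschitz function of the action, drawn independently for each step. Our results are as follows.

- Almost surely, along every play, the number of ties never exceeds the number of action coordinates already chosen. The optimal plays therefore form a tree with branching factor at most $m+1$ (Theorem 5).
- Almost surely, a new planner needs at most $H^{20mH}$ calls for small $\varepsilon$. Its error is $n^{-c/\log\log n}$ rather than $e^{-c\sqrt{\log n}}$, with or without a Lipschitz constant (Theorem 7).
- For planners that certify their answer from the Lipschitz constant of the value alone, no distribution of bounded Lipschitz prices reduces the cost below $H^{H/200}$ on all games (Theorem 8). For fixed $m$, the smoothed complexity is thus $H^{\Theta(H)}$.
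- The branching factor $m+1$ is attained throughout an open set of games. There, certification needs $e^{\Omega(H)}$ calls even when the dynamics are known, so no small perturbation reaches the fast regime of [5] (Theorem 9).

The closest results concern finite games. For these, generic uniqueness of the bias vector is shown in [1], and smoothed polynomial algorithms for deterministic games are given in [2], [13]. Continuous actions behave differently, because an agent can tune its action until the opponent is indifferent, and often gains by doing so. With two moves, the number $m+1$ is familiar from semi-infinite programming [11], and it underlies the optimistic method of [14] for convex–nonconcave problems. Here the number of moves is unbounded and there is no convexity.

We also build on several earlier ideas. Random objectives are known to help optimistic optimization [10]. Lemma 3 is an isolation lemma in the spirit of [15]. Pruning by rank comes from [4], [16], hidden bumps are standard in lower bounds for certified optimization [3], and Theorem 8 uses an elementary form of quantitative differentiation [9].

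## II. Problem statement and preliminaries

Actions lie in $Z=[0,1]^m$, and $|\cdot|$ is the maximum norm. The max agent acts at even steps $h$ and the min agent at odd steps. Write $s_h=(-1)^h$.

The system is deterministic and its initial state is fixed, so the state at step $h$ is determined by the *history* $x=(z_0,\dots,z_{h-1})\in Z^h$. We work directly with histories, and write $xz$ for $x$ followed by action $z$. A *game* is a sequence $r$ of reward functions $r_h:Z^{h+1}\to\mathbb R$. For a fixed $\gamma\in(0,1)$, an infinite sequence $\boldsymbol z$ has value

$$v(\boldsymbol z)=\sum\nolimits_{h\ge0}\gamma^h r_h(z_0,\dots,z_h).\tag{1}$$

**Assumption 1:** There is a constant $L$ such that $|r_h|\le L$ for all $h$, and for all $\boldsymbol z,\boldsymbol z'$,

$$|v(\boldsymbol z)-v(\boldsymbol z')|\le L\sum\nolimits_{h\ge0}\gamma^h|z_h-z'_h|.\tag{2}$$

The least such $L$ is a norm, denoted by $\|r\|$. The assumption holds in any metric state space if the rewards are bounded and Lipschitz and the dynamics have Lipschitz constant $L_f<1/\gamma$, which is the setting of [5]; see also [7].

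For $x\in Z^h$, let the agents optimize $v$ in turn at steps $h,\dots,t$, with later actions fixed arbitrarily. By (2), the result converges uniformly as $t\to\infty$ to a limit $W(x)$. This limit is monotone in $v$, inherits (2), and satisfies $s_hW(x)=\max_z s_hW(xz)$. The minimax value is $v^*=W(\emptyset)$.

Let $V(x)$ be $W(x)$ minus the discounted rewards collected along $x$, divided by $\gamma^h$. Define

$$Q(x,z)=r_h(xz)+\gamma V(xz),\qquad \Delta(x,z)=s_h\big(V(x)-Q(x,z)\big)\ge0 .$$

Action $z$ is *$\theta$-optimal* at $x$ if its gap $\Delta(x,z)$ is at most $\theta$, and *optimal* if the gap is zero. An *optimal play* is a sequence of actions, each optimal at the history preceding it.

We have $|V|\le L/(1-\gamma)$, and $Q(x,\cdot)$ is $L$-Lipschitz. Since $\Delta(x,z)=s_h\gamma^{-h}(W(x)-W(xz))$, we also have

$$|\Delta(x,z)-\Delta(x',z)|\le\frac{2L\,|x-x'|}{(1-\gamma)\gamma^h}\qquad\text{for }x,x'\in Z^h.\tag{3}$$

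A *call* evaluates one $r_h$ at one point. Our algorithm only extends histories it has already simulated, so each of its calls is one transition. Our lower bounds allow calls at arbitrary histories. A planner is *$\varepsilon$-accurate* on a game if it returns a number within $\varepsilon$ of $v^*$, with probability at least $2/3$ when it is randomized.

A *price* is a game whose reward at step $h$ depends only on $z_h$. To construct a random price, consider the $2^{md}$ closed dyadic cubes of side $2^{-d}$, called the cubes of *level* $d$. For such a cube $c$, let $\phi_c(z)=\max\{0,1-2^d\,\mathrm{dist}(z,c)\}$. This function equals 1 on $c$ and vanishes on every level-$d$ cube disjoint from $c$. With independent standard exponential variables $\omega_{h,c}$, set

$$\xi_h(z)=s_h\sum_{d\ge0}\frac{2^{-d}}{(h+d+1)^3}\sum_{c\text{ of level }d}\omega_{h,c}\,\phi_c(z).\tag{4}$$

By the Borel–Cantelli lemma, the ratios $\omega_{h,c}/(h+d+1)$ are almost surely bounded. At any point, at most $3^m$ of the $\phi_c$ of each level are nonzero. Hence the level-$d$ term has size and Lipschitz constant $O((d+1)^{-2})$, uniformly in $h$, and $\|\xi\|<\infty$ almost surely.

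**Definition 2:** A property holds for *almost every game* if, for every $r$ satisfying Assumption 1 and every $\sigma>0$, it holds almost surely for $r+\sigma\xi$.

This follows the idea of prevalence [12]. Such a property holds on a dense set of games. The perturbation leaves the dynamics unchanged and keeps Lipschitz rewards Lipschitz. It does vary with the step, so a time-invariant description of the perturbed game needs a clock in the state.

The following lemma limits near-ties at one fixed history. Write $\alpha_{h,d}=\sigma2^{-d}(h+d+1)^{-3}$.

**Lemma 3:** Fix $x\in Z^h$, $\theta>0$, an integer $k\ge0$, and a family $\mathcal C$ of pairwise disjoint level-$d$ cubes. In the game $r+\sigma\xi$, the gaps at $x$ depend only on the prices of steps $h$ and later. Conditionally on the prices after step $h$, the probability that at least $k+1$ cubes of $\mathcal C$ contain a $\theta$-optimal action is at most $(1-e^{-\theta/\alpha_{h,d}})^k$.

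*Proof:* The first claim holds because $V(xz)$ involves only rewards after step $h$. For the second, assume $1\le k<|\mathcal C|$, and condition on all the exponential variables except $\omega_{h,c}$, $c\in\mathcal C$. Then

$$Y_c:=\max_{z\in c}s_hQ(x,z)=y_c+\alpha_{h,d}\,\omega_{h,c}$$

for constants $y_c$. The event in question forces the $k+1$ largest $Y_c$ to lie within $\theta$ of each other.

Condition further on which $k$ variables are largest, and on the values of all the others. Let $y$ be the maximum of those others. The top $k$ variables are now independent, each conditioned to exceed $y$. Each exceeds $y+\theta$ with probability at least $e^{-\theta/\alpha_{h,d}}$, and the event requires that none does. ∎

## III. Algorithm

MOPC interleaves the splits of different actions in a single tree. We use neither this structure nor its analysis, because splitting an action while an earlier action of the opponent is unresolved changes the order of play. For instance, take $m=1$ and let the only nonzero reward be $r_1=\big|z_1-|2z_0-1|\big|$. The box $z_0\in[0,\frac12]$ has minimax value 0, whereas both boxes obtained from it by halving $z_1$ have value $\gamma/2$. So the backup identity in the proof of [5, Lemma 3] can fail.

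Our planner, Nested Minimax Elimination (NME), preserves the order of play. It refines the current action in stages, and evaluates each candidate by a less accurate recursive call. Define

$$\beta=\sqrt\gamma,\qquad d_j=\lceil j\log_2(1/\beta)\rceil,\qquad M=2^{md_1},\qquad e_j=\frac{L\beta^j}{1-\beta}.$$

Then $\beta^j/2<2^{-d_j}\le\beta^j$, and a cube of level $d_{j-1}$ contains at most $M$ cubes of level $d_j$. The *certified* variant takes $L$ as input. The *Lipschitz-free* variant takes an integer $b$ instead.

---

**Algorithm 1** $\mathrm{NME}(x,k)$

**Input:** history $x\in Z^h$, accuracy index $k$

1. If $k=0$, return 0. Otherwise set $S\leftarrow\{Z\}$.
2. For $j=1,\dots,k$:
   - Let $C$ be the set of level-$d_j$ cubes contained in cubes of $S$.
   - For each $c\in C$, with center $z_c$, set $q_c\leftarrow r_h(xz_c)+\gamma\,\mathrm{NME}(xz_c,j-1)$.
   - Choose $c^*\in\arg\max_{c\in C}s_hq_c$.
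   - *Certified:* $S\leftarrow\{c\in C: s_h(q_{c^*}-q_c)\le2e_j\}$.
   - *Lipschitz-free:* $S\leftarrow$ the $\min\{b,|C|\}$ cubes with the largest $s_hq_c$.

**Output:** value $q_{c^*}$ and, at the top level, action $z_{c^*}$

---

**Lemma 4:** Let $L\ge\|r\|$ and $K,b\ge1$. Suppose that at every history of length at most $2K$, and for every $j\le K$, at most $b$ cubes of level $d_j$ consist entirely of $4e_j$-optimal actions. Then, at any history $x$ of length at most $K$, both variants of $\mathrm{NME}(x,K)$ return a value within $e_K$ of $V(x)$ and a $2e_K$-optimal action. They make fewer than $(1+Mb)^K$ calls.

*Proof:* We show by induction on $k\le K$ that the returned value is within $e_k$ of $V(x)$ at histories of length at most $2K-k$. For $k=0$, we have $|V|\le L/(1-\gamma)\le e_0$.

At stage $j$, the induction hypothesis gives, for all $c\in C$ and $z\in c$,

$$|q_c-Q(x,z)|\le\gamma e_{j-1}+L\beta^j=e_j .$$

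Suppose some cube of $C$ contains an optimal action, as is true for $j=1$. Then $|q_{c^*}-V(x)|\le e_j$, the action $z_{c^*}$ is $2e_j$-optimal, and the cube with the optimal action scores within $2e_j$ of $c^*$.

Any cube scoring within $2e_j$ of $c^*$ consists of $4e_j$-optimal actions. There are thus at most $b$ such cubes, and both variants keep them all. So an optimal action survives to the next stage, and $|S|\le b$. This proves the accuracy claims.

The number of calls satisfies $T_0=0$ and $T_k\le Mb\sum_{j=1}^k(1+T_{j-1})$. Hence $1+T_k\le(1+Mb)^k$. ∎

The hypothesis always holds with $b=2^{md_K}$. The certified variant is therefore correct on every game with $\|r\|\le L$, at a cost of at most $e^{O(H^2)}$.

## IV. Near-optimality for almost every game

We first count exact ties, then bound the sets of near-optimal actions, and finally derive convergence rates. Lemma 3 concerns a history fixed in advance. The agents, however, choose their history knowing the prices, and may steer toward ties. The bounds must therefore hold at all histories simultaneously.

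**Theorem 5:** The following holds for almost every game. Take any $h\ge0$ and any history $(z_0,\dots,z_{h-1})$, and let $k_j$ be the number of optimal actions at its prefix of length $j$. Then

$$\sum\nolimits_{j=0}^h(k_j-1)\le mh.\tag{5}$$

Consequently, there are at most $(m+1)^h$ optimal plays $(z_0,\dots,z_h)$.

*Proof:* Suppose (5) fails at some $x\in Z^h$, possibly because some $k_j$ is infinite. For large enough $d$, there are then nonempty families $\mathcal C_0,\dots,\mathcal C_h$, each of pairwise disjoint level-$d$ cubes, with two properties:

- $\sum_j(|\mathcal C_j|-1)=mh+1$;
- every cube of $\mathcal C_j$ contains an optimal action at the length-$j$ prefix of $x$.

There are countably many choices of $h$, $d$, the families, and an integer bound $L$ on the norm of the perturbed game. Fix one choice. It suffices to show that the corresponding event is null.

For a fixed $x'\in Z^h$, let $E_j$ be the event that every cube of $\mathcal C_j$ contains a $\theta$-optimal action at the length-$j$ prefix of $x'$. By Lemma 3, $E_j$ is determined by the prices from step $j$ on. Given the prices after step $j$, its probability is at most $(\theta/\alpha_{j,d})^{|\mathcal C_j|-1}$. Integrating out the prices of steps $0,1,\dots,h$ in this order gives

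$$\Pr(E_0\cap\dots\cap E_h)\le C\theta^{mh+1},$$

with $C$ independent of $x'$ and $\theta$.

Now take the grid of mesh $1/N$ in $Z^h$. If the violating history $x$ exists, then by (3) all the $E_j$ occur at the grid point nearest to $x$, with $\theta=C'/N$ for a constant $C'$. The probability of this is at most

$$(N+1)^{mh}\,C\,(C'/N)^{mh+1},$$

which tends to zero as $N\to\infty$. This proves (5).

For the last claim, generate a play by choosing uniformly among the optimal actions at each step. By (5), $k_0=1$ and $k_1+\dots+k_h\le(m+1)h$. The arithmetic–geometric mean inequality gives $\prod_jk_j\le(m+1)^h$. So every optimal play is generated with probability at least $(m+1)^{-h}$. ∎

The proof uses only that the amplitudes $\alpha_{h,d}$ are positive. With smooth bumps and rapidly decreasing amplitudes, Theorem 5 holds for $C^\infty$ prices as well. The next lemma does use the slow decay in (4).

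**Lemma 6:** For almost every game, the following holds for all sufficiently large integers $D$. At every history of length at most $D$, and for every $\theta\ge2^{-D}$, the set of $\theta$-optimal actions has volume at most $D^4(2D^4\theta)^m$.

*Proof:* Consider the histories of length at most $D$ on the grid of mesh $1/\lceil(4/\gamma)^D\rceil$. There are $e^{O(D^2)}$ of them. The cubes of each level split, by the parities of their coordinates, into $2^m$ families of pairwise disjoint cubes.

Fix a grid history of length $h$, a level $d\le D$, and one such family. By Lemma 3, the probability that more than $D^3$ of its cubes contain an $\alpha_{h,d}$-optimal action is at most $(1-1/e)^{D^3}$. The union bound over these choices is summable in $D$. So, almost surely, none of these events occurs once $D$ is large.

Let $L$ bound the norm of the perturbed game. By (3), moving from any history to the nearest grid history changes gaps by at most $2L4^{-D}/(1-\gamma)$. For large $D$ and all $h,d\le D$,

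$$2^{-d}D^{-4}+\frac{2L\,4^{-D}}{1-\gamma}\le\frac{\sigma2^{-d}}{(2D+1)^{3}}\le\alpha_{h,d}.$$

Hence, at every history of length at most $D$, the $2^{-d}D^{-4}$-optimal actions lie in at most $2^mD^3\le D^4$ cubes of level $d$.

If $D^4\theta>1$, the claim is trivial. Otherwise, take the largest $d$ with $2^{-d}\ge D^4\theta$. Then $d\le D$ and $2^{-d}<2D^4\theta$, which gives the volume bound. ∎

**Theorem 7:** For almost every game:

(i) Given any positive upper bound $L$ on the norm of the game, run certified NME with the least $K\ge1$ such that $2e_K\le\varepsilon$. It returns $v^*$ to within $\varepsilon$, together with an $\varepsilon$-optimal action. For all sufficiently small $\varepsilon$, it makes at most $H^{20mH}$ calls.

(ii) Given a budget $n$, run Lipschitz-free NME with $b=K^{4m+5}$ and the largest $K$ such that $(1+Mb)^K\le n$. For all sufficiently large $n$, the value error and the gap of the returned action are at most

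$$\gamma^{\frac{\log n}{20\,m\log\log n}}.\tag{6}$$

*Proof:* In (ii), let $L$ be any positive bound on the norm, used only in the analysis. Fix an integer $A\ge2$ with $2^{-A}<\beta$, and put $D=AK$. For large $K$, Lemma 6 applies to all histories of length at most $2K$, with $\theta=4e_j$ for all $j\le K$.

A cube of level $d_j$ has volume above $(\beta^j/2)^m$. So the number of such cubes consisting of $4e_j$-optimal actions is at most

$$D^{4m+4}\Big(\frac{16L}{1-\beta}\Big)^m\le K^{4m+5}$$

for large $K$. Lemma 4 now bounds the errors by $2e_K=O(\gamma^{K/2})$, and the number of calls by

$$(1+MK^{4m+5})^K=K^{(4m+5+o(1))K}.$$

In (i), $K=2H+O(1)$. In (ii), $K=(1+o(1))\log n/((4m+5)\log\log n)$. Both claims follow from $2(4m+5)<20m$. ∎

The point at which these bounds take effect depends on the perturbed game. The exponents depend on neither $\sigma$, nor $L$, nor the state space. Part (ii) gives, for almost every game, a Lipschitz-constant-free planner of the kind asked for in [5].

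The same bounds hold from every history of length at most $K$, so they also apply in receding horizon. Indeed, telescoping $W$ gives

$$v(\boldsymbol z)=v^*-\sum\nolimits_hs_h\gamma^h\Delta\big((z_0,\dots,z_{h-1}),z_h\big),$$

and all gaps are at most $L$. An agent that applies (i) at each of its steps up to $H$ thus secures $v^*$ to within $(1+L)\varepsilon/(1-\gamma)$ against any opponent.

## V. Lower bounds

The factor $\log H$ in the exponent of Theorem 7 might look like an artifact of (4). We show first that no other distribution of prices removes it. The reason is that a Lipschitz function is nearly affine at most locations and scales, and an affine price does not sharpen a parabolic maximum.

**Theorem 8:** Let $\pi$ be a random price with any distribution. There is a game $r$ with $\|r\|\le3$ for which the following holds almost surely on the event $\|\pi\|\le1$. For all sufficiently small $\varepsilon$, every planner that is $\varepsilon$-accurate on all games of norm at most 5 makes at least $H^{H/200}$ calls in expectation on $r+\pi$.

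*Proof:* We construct a random $r$ that works almost surely for each fixed price $\pi$ with $\|\pi\|\le1$. Fubini's theorem then provides a single $r$. Write $z=(z^1,\dots,z^m)$.

*Step 1: flat intervals.* Let $\zeta:[0,1]\to\mathbb R$ be 1-Lipschitz. For a dyadic interval $I$, let $\tau(I)$ be the largest deviation of $\zeta$ from its chord over $I$, divided by the length $|I|$. Let $\mu_d$ be the chord slope over the level-$d$ interval containing a uniformly random point. This is a martingale bounded by 1, so orthogonality of its increments gives

$$\sum\nolimits_{d\ge0}\mathbb E(\mu_{d+t}-\mu_d)^2\le t\qquad\text{for every integer }t\ge1.$$

Let $I$ have level $d$. At the level-$(d+t)$ grid points of $I$, the deviation from the chord is the integral of $\mu_{d+t}-\mu_d$ from the left endpoint. The deviation is also 2-Lipschitz. Hence $\tau(I)$ is at most $2^{-t}$ plus the average of $|\mu_{d+t}-\mu_d|$ over $I$.

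Now choose the level uniformly among any $J$ levels, and $I$ uniformly at that level. The Cauchy–Schwarz inequality gives

$$\mathbb E\,\tau(I)\le\sqrt{t/J}+2^{-t}.\tag{7}$$

*Step 2: the game.* Put $\ell=\log_2(1/\gamma)$. For each large power of two $N$, let block $N$ consist of the $N$ even steps in $[2N,4N)$. These blocks are disjoint.

For each block, draw an integer $D$ uniformly from $[5N\ell,6N\ell]$. For each step $h$ in the block, draw a uniform dyadic interval $I_h$ of level $D-\lfloor h\ell\rfloor$. Then

$$2^{-D-1}<\gamma^h|I_h|\le2^{-D}.\tag{8}$$

Let $c_h$ be the center of $I_h$. Define $\psi_h(u)=2(u-c_h)^2/|I_h|$ on $I_h$, continued outside with slopes $\pm2$. Set

$$r_h=-\psi_h(z_h^1)-\max\nolimits_{i\ge2}z_h^i,$$

omitting the last term if $m=1$. At all steps outside the blocks, set $r_h=0$. Then $\|r\|\le3$. Since $r+\pi$ is itself a price, each step is optimized separately.

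*Step 3: many near-optimal actions.* Put $\tau_0=N^{-1/4}$. Call a step $h$ of the block *flat* if $\tau(I_h)\le\tau_0$ for the function $\zeta_h(u)=\pi_h(u,0,\dots,0)$.

By (7) with $t=\log_2N$, we have $\mathbb E\,\tau(I_h)\le N^{-1/3}$ for large $N$. Two applications of Markov's inequality show that at least $\nu=N/2$ steps are flat, except with probability at most $2N^{-1/12}$. This is summable over powers of two. So, almost surely, every large block has $\nu$ flat steps.

At a flat step, $r_h+\pi_h$ attains its maximum at a point $(u,0,\dots,0)$ with $u\in I_h$, because $\pi_h$ is 1-Lipschitz. On $I_h$, the function $\zeta_h-\psi_h$ is within $\tau_0|I_h|$ of a parabola

$$\mathrm{const}-2(u-u_h)^2/|I_h|,\qquad |u_h-c_h|\le|I_h|/4 .$$

For large $N$, the interval $I'_h=\{u:|u-u_h|\le\sqrt{\tau_0}\,|I_h|\}$ lies in $I_h$. Every action $(u,0,\dots,0)$ with $u\in I'_h$ is then $4\tau_0|I_h|$-optimal.

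*Step 4: hidden cones.* Take the largest power of two $N$ with $\gamma^{6N}\ge\varepsilon$, so that $N>H/12$. Fix a set $G$ of $\nu$ flat steps in its block. Put

$$\theta=8\nu\tau_02^{-D},\qquad \mathcal P=\prod\nolimits_{h\in G}\gamma^hI'_h .$$

For $p\in\mathcal P$, modify $r+\pi$ by adding to the reward at step $4N$ the cone

$$\gamma^{-4N}\max\Big\{0,\ \theta-\sum\nolimits_{h\in G}|\gamma^hz_h^1-p_h|\Big\}.\tag{9}$$

Its height is at most $4N\gamma^N\le1$ for large $N$, and it adds at most 1 to the constant in (2). So the modified game has norm at most 5.

Let the max agent play $(\gamma^{-h}p_h,0,\dots,0)$ at the steps in $G$, and its original optimal actions elsewhere. By (8), it loses at most $4\nu\tau_02^{-D}=\theta/2$, and it collects $\theta$ from the cone. The minimax value therefore rises by at least

$$\theta/2=2N^{3/4}2^{-D}>2\varepsilon .$$

The planner is accurate on both games, and its two runs agree until a call hits a point where (9) is positive. So, for every $p$, its run on $r+\pi$ makes such a call with probability at least $1/3$.

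Choose $p$ uniformly in $\mathcal P$, whose sides are at least $\sqrt{\tau_0}\,2^{-D}$ by (8). An $\ell_1$ ball of radius $\theta$ has volume $(2\theta)^\nu/\nu!$. Any one call therefore hits the cone with probability at most

$$\frac{(2\theta)^\nu}{\nu!\,(\sqrt{\tau_0}\,2^{-D})^\nu}\le\big(16e\,N^{-1/8}\big)^{N/2}.$$

The expected number of calls is thus at least $N^{(1/16-o(1))N}$. Since $N>H/12$, this exceeds $H^{H/200}$ for small $\varepsilon$. ∎

For comparison, every action is optimal in the unperturbed game $r=0$. Cones with $\theta=3\varepsilon$ over the first $\lfloor H/4\rfloor$ max steps are then hit with probability at most $(6\sqrt\varepsilon)^{\lfloor H/4\rfloor}$. Together with Lemma 4, this shows that the worst-case cost is $e^{\Theta(H^2)}$.

Theorem 8 does not cover planners that exploit a known Lipschitz constant of the dynamics, nor perturbations that depend on the state. The next bound is smaller but covers both. It also shows that Theorem 5 is sharp.

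**Theorem 9:** There are a game $r^\circ$ and $\delta_0>0$ such that the following holds whenever $0<\delta\le\delta_0$ and $\|r-r^\circ\|\le\delta/2$. Write $\tilde\gamma=\gamma-m\delta$.

(i) For every $h$, the game $r$ has at least $(m+1)^h$ optimal plays $(z_0,\dots,z_h)$.

(ii) Let a planner be $\varepsilon$-accurate on all games obtained from $r$ by adding, at a single step, a function whose absolute value and Lipschitz constant in the maximum norm are at most $\delta/2$. If the planner is deterministic, it makes

$$\Omega\big(\varepsilon^{-\log(m+1)/\log(1/\tilde\gamma)}\big)$$

calls on $r$. If it is randomized, it makes $\Omega\big(\varepsilon^{-\log(m+1)/\log((m+1)/\tilde\gamma)}\big)$ calls on $r$ in expectation.

*Proof: Step 1: the game.* Let $g_1,\dots,g_m$ be the standard basis of $\mathbb R^m$, and $g_0=-\sum_{i\ge1}g_i$. The numbers $\langle g_i,y\rangle$ sum to zero, so $\max_i\langle g_i,y\rangle\ge|y|/m$.

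Put $R=1/(4m+4)$. Take cubes $B_i=c_i+[-R,R]^m\subset Z$, $i=0,\dots,m$, at mutual distance at least $2R$, and let $B$ be their union. Choose Lipschitz maps $\mathsf g,\mathsf y:Z\to\mathbb R^m$ with $\mathsf g(z)=g_i$ and $\mathsf y(z)=z-c_i$ on $B_i$. Define

$$r_0^\circ=-P\,\mathrm{dist}(z_0,B_0),\qquad r_h^\circ=s_h\big[\langle\mathsf g(z_h),\mathsf y(z_{h-1})\rangle-P\,\mathrm{dist}(z_h,B)\big]\quad(h\ge1).$$

In any game within distance 1 of $r^\circ$, the terms of $v$ other than the step-$h$ penalty are $P_0\gamma^h$-Lipschitz in $z_h$, with $P_0$ independent of $P$ and $h$. Take $P>P_0$. Then all optimal actions lie in $B$, and in $B_0$ at step 0.

Let $\delta_0=\gamma(1-\gamma)R/(m+1)$ and $w=\delta/(\gamma(1-\gamma))$. Then $(m+1)w\le R$ and $\lambda:=1-m\delta/\gamma>0$.

*Step 2: one move.* Consider any game within distance $\delta$ of $r^\circ$. Let $F(x,i)$ be the best value of $W(xz)$ over $z\in B_i$ for the agent moving at $x$. In particular, $v^*=F(\emptyset,0)$.

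Fix $h\ge1$, $x\in Z^{h-1}$, and a label $l$, with $l=0$ if $h=1$. For $|y|\le R$, let $x_y$ be $x$ followed by $c_l+y$. Define $U_i$ by

$$s_hF(x_y,i)=\gamma^h\big[\langle g_i,y\rangle+U_i(y)\big].$$

Then $s_hF(x,l)=\gamma^h\Phi(U)$, where

$$\Phi(U)=\min_{|y|\le R}\ \max_i\big[\langle g_i,y\rangle+U_i(y)\big].\tag{10}$$

In the game $r^\circ$, all the $U_i$ equal one constant. Indeed, an agent who always plays the center of a cube maximizing its inner product earns a nonnegative amount at its own step, and concedes nothing at the next. So the best continuation value for the agent choosing within $B_i$ is zero.

The perturbation of $v$ is $\delta\gamma^{h-1}$-Lipschitz in $y$. It varies by at most $\delta\gamma^{h-1}/(1-\gamma)$ over the continuations of $x$. Hence the $U_i$ are $(\delta/\gamma)$-Lipschitz, with values in a common interval of length $w$. Comparison with $y=0$ shows that every minimizer in (10) has $|y|\le mw$.

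Next, let $|y|\le mw$, and let $\eta_0,\dots,\eta_m\in[0,w]$ have mean $\bar\eta$. We claim that for any number $a$,

$$\langle g_i,y\rangle+U_i(y)\le a-\eta_i\ \text{ for all }i\quad\Longrightarrow\quad\Phi(U)\le a-\lambda\bar\eta.\tag{11}$$

To see this, take $p=(\eta_1-\bar\eta,\dots,\eta_m-\bar\eta)$. Then $\langle g_i,p\rangle=\eta_i-\bar\eta$ for all $i$, including $i=0$, and $|p|\le\min\{w,m\bar\eta\}$. So $|y+p|\le R$, and at $y+p$ every term of (10) is at most $a-\bar\eta+(\delta/\gamma)m\bar\eta=a-\lambda\bar\eta$.

*Step 3: ties.* Apply (11) at a minimizer, with $a=\Phi(U)$. If some term were strictly below $\Phi(U)$, we could take $\bar\eta>0$, a contradiction. So all $m+1$ terms are equal. After any optimal action, each of the cubes $B_i$ therefore contains an optimal reply. This proves (i).

*Step 4: every branch affects the value.* Fix $t\ge1$ and a nonempty set $\mathcal A$ of label words $(i_1,\dots,i_t)$. Each word defines a box $B_0\times B_{i_1}\times\dots\times B_{i_t}$. The open $R$-neighborhoods of distinct boxes are disjoint.

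Put $\eta=R\delta/2$. Form $r'$ by adding $\eta\max\{0,1-\mathrm{dist}/R\}$ to $r_t$, where dist is the distance to the union of the boxes of $\mathcal A$. This change is allowed in (ii), and $\|r'-r^\circ\|\le\delta$. Primes below refer to $r'$.

We show by backward induction on $h\le t$ that, for $x\in B_0\times B_{i_1}\times\dots\times B_{i_{h-1}}$,

$$F'(x,i_h)-F(x,i_h)\ge\eta\gamma^t\lambda^{t-h}\varphi(i_1,\dots,i_h).\tag{12}$$

Here $\varphi$ is the fraction of length-$t$ extensions of the word that belong to $\mathcal A$. For $h=0$ we read $x=\emptyset$ and $i_0=0$.

The case $h=t$ is immediate. Suppose (12) holds at $h\ge1$, and put

$$\eta_i=\eta(\gamma\lambda)^{t-h}\varphi(i_1,\dots,i_{h-1},i)\le w .$$

If $s_h=1$, then $U_i\le U'_i-\eta_i$ everywhere. Applying (11) at a minimizer for $U'$ gives $\Phi(U)\le\Phi(U')-\lambda\bar\eta$. If $s_h=-1$, the same holds with $U$ and $U'$ exchanged. Either way, (12) follows at $h-1$. Since $\gamma\lambda=\tilde\gamma$, the case $h=0$ reads

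$$v^*(r')-v^*(r)\ge\eta\,\tilde\gamma^{\,t}\,\frac{|\mathcal A|}{(m+1)^t}.\tag{13}$$

*Step 5: counting calls.* Take the largest $t$ with $\eta\tilde\gamma^t>4\varepsilon$. Suppose a deterministic planner makes fewer than $(m+1)^t/2$ calls on $r$. Let $\mathcal A$ consist of the words whose neighborhoods receive no call at step $t$. The planner gives the same answer on $r$ and $r'$, whose values differ by more than $2\varepsilon$ by (13). This contradicts its accuracy.

For a randomized planner, take the largest $t$ with $\eta(\tilde\gamma/(m+1))^t>2\varepsilon$, and apply (13) to single words. Each of the $(m+1)^t$ disjoint neighborhoods must receive a call with probability at least $1/3$. Substituting the two values of $t$ gives (ii). ∎

The game $r^\circ$ and the added bumps are Lipschitz in the list of past actions, under the maximum norm. This list evolves by a shift, for which $L_f=1$. So, after rescaling the rewards, the lower bound also applies under the condition $\gamma L_f<1$ of [5], with the dynamics known.

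Persistent ties need both an adversary and continuous actions. With finitely many actions there are only countably many histories, so independent random prices break every tie. In (10), by contrast, the equalizing action turns a maximum over replies into an approximate average, as hedging does in game-theoretic probability [17]. The value then depends on all $(m+1)^t$ branches.

## VI. Conclusions and future work

For games with Lipschitz values and small random step-dependent prices, optimal play has branching factor at most $m+1$, and this bound is attained on an open set. For fixed $m$, the smoothed cost of certifying the value from its Lipschitz constant is $H^{\Theta(H)}$, compared with $e^{\Theta(H^2)}$ in the worst case. The same convergence rate is available, without a certificate, when the constant is unknown.

Several questions remain. For planners that exploit $\gamma L_f<1$, our bounds leave a gap between $e^{\Omega(H)}$ and $H^{O(H)}$. The dependence of the exponent on $m$ is not settled. Finally, Theorem 7 uses prices that are nonsmooth and vary with the step, and it would be useful to know the corresponding rates for smooth or time-invariant perturbations.

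## References

[1] M. Akian, S. Gaubert, and A. Hochart, "Generic uniqueness of the bias vector of finite zero-sum stochastic games with perfect information," *Journal of Mathematical Analysis and Applications*, vol. 457, 2018.

[2] A. Asadi, K. Chatterjee, and R. Luo, "Algorithms with smoothed polynomial-time complexity for deterministic discounted-sum and mean-payoff games," *arXiv:2610.14150*, 2026.

[3] F. Bachoc, T. Cesari, and S. Gerchinovitz, "Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates," *arXiv:2102.01977*, 2021.

[4] P. L. Bartlett, V. Gabillon, and M. Valko, "A simple parameter-free and adaptive approach to optimization under a minimal local smoothness assumption," *arXiv:1810.00997*, 2018.

[5] S. Bogdan, R. Herzal, V. S. Varma, and L. Buşoniu, "Minimax optimistic planning for continuous-action noncooperative sequential control."

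[6] L. Buşoniu, E. Páll, and R. Munos, "An analysis of optimistic, best-first search for minimax sequential decision making," in *IEEE Symposium on Adaptive Dynamic Programming and Reinforcement Learning*, 2014.

[7] L. Buşoniu, E. Páll, and R. Munos, "Continuous-action planning for discounted infinite-horizon nonlinear optimal control with Lipschitz values," *Automatica*, vol. 92, pp. 100–108, 2018.

[8] C.-S. Chow and J. N. Tsitsiklis, "An optimal one-way multigrid algorithm for discrete-time stochastic control," *IEEE Transactions on Automatic Control*, vol. 36, 1991.

[9] J. R. Dorronsoro, "A characterization of potential spaces," *Proceedings of the American Mathematical Society*, vol. 95, 1985.

[10] J.-B. Grill, M. Valko, and R. Munos, "Optimistic optimization of a Brownian," in *Advances in Neural Information Processing Systems*, 2018.

[11] R. Hettich and K. O. Kortanek, "Semi-infinite programming: Theory, methods, and applications," *SIAM Review*, vol. 35, 1993.

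[12] B. R. Hunt, T. Sauer, and J. A. Yorke, "Prevalence: A translation-invariant 'almost every' on infinite-dimensional spaces," *Bulletin of the American Mathematical Society*, vol. 27, 1992.

[13] B. Loff and M. Skomra, "Smoothed analysis of deterministic discounted and mean-payoff games," *arXiv:2402.03975*, 2024.

[14] C. Maheshwari, C. Pimpalkhare, and D. Chatterjee, "EXOTIC: An exact, optimistic, tree-based algorithm for min-max optimization," *arXiv:2508.12479*, 2025.

[15] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani, "Matching is as easy as matrix inversion," *Combinatorica*, vol. 7, 1987.

[16] R. Munos, "From bandits to Monte Carlo tree search: The optimistic principle applied to optimization and planning," *Foundations and Trends in Machine Learning*, vol. 7, no. 1, 2014.

[17] G. Shafer and V. Vovk, *Probability and Finance: It's Only a Game!* Wiley, 2001.

[18] D. A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time," *Journal of the ACM*, vol. 51, 2004.
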